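\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\hx}{\widehat{x}}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Stochastic\\ Block Coordinate Descent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AsySBCDVR is a lock-free method of Gu, Huo and Huang for minimizing a finite sum of smooth convex functions plus a block separable convex function. Their main theorem gives a linear rate under optimal strong convexity and a sublinear rate under convexity alone. We give a short, self-contained proof of both rates, with no loss in the constants and under a weaker steplength condition. The original argument shows by induction that consecutive steps have comparable lengths, and deduces that the expected objective decreases at every step. We need neither fact: the rates follow by summing one proximal inequality with suitable weights. We also correct a misprint in the original steplength condition, where the dimension stands in place of the number of blocks.
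\end{abstract}

\noindent\textbf{Keywords:} block coordinate descent, variance reduction, asynchronous computation, last iterate

\section{Introduction}\label{sec:intro}

Variance reduction \citep{johnson2013,xiao2014} makes iterations cheap when there are many samples, and random block updates \citep{lu2015} make them cheap when there are many variables. \citet{zhao2014} combined the two in a sequential method. When such a method runs on several cores without locks, its gradients are evaluated at outdated and inconsistent copies of the iterate.

Several analyses deal with this difficulty. \citet{liu2015} proved linear and sublinear rates for asynchronous proximal coordinate descent with exact partial gradients. \citet{traore2022} treated blocks and longer steps, again without sampling the data. \citet{meng2016} included variance reduction, for strongly convex objectives and with an averaged snapshot. \citet{gu2016} proposed AsySBCDVR, which takes the last iterate as its snapshot and allows a block to be read while only partly written; see also the related method of \citet{gu2018}.

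This paper concerns the main theorem of \citet{gu2016}. The problem is
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}F(x)=f(x)+g(x),\qquad f=\frac1l\sum_{i=1}^l f_i,\qquad g(x)=\sum_{j=1}^k g_j(x_{\mathcal{G}_j}),
\end{equation}
where the $f_i$ are smooth and convex, the $g_j$ are proper, closed and convex, and $\mathcal{G}_1,\dots,\mathcal{G}_k$ partition the coordinates. The original proof follows \citet{liu2015}. A \emph{ratio lemma}, proved by induction, says that the mean square step shrinks by at most a factor $\rho$ per iteration. A \emph{monotonicity lemma} then says that $\E F$ decreases at each iteration. Finally, every error in the distance recursion is converted into a multiple of the current step by the ratio lemma. We know of no proof of the theorem along other lines.

Our proof drops both lemmas and the parameter $\rho$. We bound the sampling error and the delay error together by the length of the path traveled in the current epoch. This gives a one-step inequality with a free reference point. A weighted sum of its instances bounds the last iterate directly, and the Cauchy--Schwarz inequality absorbs the errors. The argument uses no convergence result from elsewhere. It also avoids the extra steplength restriction of the two lemmas, which forces $k>16$ and does not appear in the statement of the theorem.

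The tools have precedents. The potential function, the auxiliary full proximal step, and the final passage to the two rates are as in \citet{liu2015} and \citet{gu2016}. Versions of \eqref{convexity} below appear there and in \citet{traore2022}. Charging delay errors to earlier steps is done by \citet{meng2016} and \citet{traore2022}; see also \citet{feyz2021}. Bounding the variance by the distance to the snapshot is familiar from nonconvex SVRG \citep{reddi2016}. Linearly growing weights are standard for gradient descent \citep{bansal2019}. Taking an earlier iterate as the reference point, which we need only for extremely long epochs, is an idea of \citet{zhang2004} and \citet{shamir2013}.

Section~\ref{sec:prelim} lists the assumptions and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

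\noindent\textbf{Optimal Strong Convexity:}\ \ Write $F^*$ for the optimal value of \eqref{problem}, $S$ for its set of minimizers, and $\PS$ for the Euclidean projection onto $S$.

\begin{assumption}\label{ass:S}
Problem \eqref{problem} has a minimizer.
\end{assumption}

For the linear rate only, we also require \emph{optimal strong convexity} with a parameter $\mu>0$:
\begin{equation}\label{osc}
F(x)-F^*\ge\frac\mu2\|x-\PS(x)\|^2\qquad\text{for all }x.
\end{equation}

\noindent\textbf{Lipschitz Smoothness:}\ \ We use two of the three constants of \citet{gu2016}.

\begin{assumption}\label{ass:L}
Each $\nabla f_i$ is $L_{nor}$-Lipschitz. For every $x$ and every $h$ supported on one block,
\begin{equation}\label{block}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac{L_{\max}}2\|h\|^2 .
\end{equation}
\end{assumption}

The third constant, $L_{res}$, is a Lipschitz constant of the $\nabla f_i$ under changes of a single block. It appears here only when we quote the original steplength condition. Put $\Lambda_{nor}=L_{nor}/L_{\max}$ and $\Lambda_{res}=L_{res}/L_{\max}$.

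\section{Algorithm}\label{sec:alg}

AsySBCDVR takes a starting point $x^0$, an epoch length $m\ge1$ and a parameter $\gamma>0$. Its steplength is $\eta=\gamma/L_{\max}$. We assume $F(x^0)<\infty$, since otherwise the bounds below are trivial. Epoch $s$ sets $x_0=x^s$ and computes $\nabla f(x_0)$. The cores then carry out $m$ updates, numbered $t=0,\dots,m-1$.
\begin{enumerate}
\item \textbf{Read:} A core obtains a possibly inconsistent copy $\hx_t$ of the shared vector.
\item \textbf{Compute:} It draws a mini-batch $\mathcal{B}_t$ of fixed size and a block index $j_t$, both uniformly, and evaluates block $j_t$ of
\[
v_t=\frac1{|\mathcal{B}_t|}\sum_{i\in\mathcal{B}_t}\bigl(\nabla f_i(\hx_t)-\nabla f_i(x_0)\bigr)+\nabla f(x_0).
\]
\item \textbf{Update:} The iterate $x_{t+1}$ equals $x_t$ outside block $j_t$. On that block it equals
\begin{equation}\label{prox}
\overline{x}_{t+1}=\arg\min_y\ \|y-x_t\|^2+2\eta\bigl(\langle v_t,y-x_t\rangle+g(y)\bigr).
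\end{equation}
\end{enumerate}
The epoch returns $x^{s+1}=x_m$. Write $\Delta_t=x_{t+1}-x_t$. The model of asynchrony is that of \citet{gu2016}.

\begin{assumption}[Bounded delay]\label{ass:delay}
There is an integer $\tau\ge0$ such that
\[
\hx_t=x_t-\sum_{u=0}^{t-1}B_{t,u}\Delta_u,
\]
where the $B_{t,u}$ are possibly random diagonal $0/1$ matrices that vanish unless $u\in W_t=\{u\ge0: t-\tau\le u<t\}$. The draws $\mathcal{B}_t$ and $j_t$ are independent of each other and of the history $\mathcal{F}_t$, which includes $x_0,\dots,x_t$ and $\hx_t$.
\end{assumption}

The independence is implicit in the original analysis, which averages over $\mathcal{B}_t$ and $j_t$ with $x_t$ and $\hx_t$ held fixed.

\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{ass:S}--\ref{ass:delay} hold throughout this section. We fix an epoch and use the following notation.
\begin{enumerate}
\item \textbf{Constants:} $M=m-1$, $q=\eta L_{nor}=\gamma\Lambda_{nor}$ and $c=q/\sqrt k$.
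\item \textbf{Objective gaps:} $G(x)=2\eta(F(x)-F^*)$ and $G_t=\E G(x_t)$.
\item \textbf{Step and path lengths:} $a_t=(\E\|\Delta_t\|^2)^{1/2}$, $r_t=\sum_{u<t}a_u$ and $b_t=\sum_{u\in W_t}a_u$.
\end{enumerate}
A \emph{reference point} at time $t$ is one of $\PS(x_0),x_0,\dots,x_t$. These vectors are $\mathcal{F}_t$-measurable and take finitely many values, all in the domain of $g$, so every expectation below is finite. Lemma~\ref{lem:error} bounds the errors in $v_t$, Lemma~\ref{lem:step} treats one step, and Lemma~\ref{lem:epoch} treats one epoch.

\begin{lemma}\label{lem:error}
For every reference point $z$ at time $t$,
\begin{align}
\E\|v_t-\nabla f(x_t)\|^2&\le L_{nor}^2r_t^2,\label{variance}\\
\E\langle v_t,z-x_t\rangle&\le\E\bigl(f(z)-f(x_t)\bigr)+\tfrac12L_{\max}b_t^2.\label{convexity}
\end{align}
\end{lemma}

\begin{proof}
Given $\mathcal{F}_t$, the vector $v_t$ has mean $\nabla f(\hx_t)$ and lies within $L_{nor}\|\hx_t-x_0\|$ of the fixed vector $\nabla f(x_0)$. Adding variance and squared bias gives
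\[
\E\|v_t-\nabla f(x_t)\|^2\le L_{nor}^2\,\E\bigl(\|\hx_t-x_0\|^2+\|x_t-\hx_t\|^2\bigr).
\]
In $\mathbb{R}^{2n}$ we have $(\hx_t-x_0,\,x_t-\hx_t)=\sum_{u<t}\bigl((I-B_{t,u})\Delta_u,\,B_{t,u}\Delta_u\bigr)$, and the $u$-th summand has norm $\|\Delta_u\|$. Minkowski's inequality gives \eqref{variance}.

Let $\phi(h)=f(\hx_t+h)-f(\hx_t)-\langle\nabla f(\hx_t),h\rangle$. Convexity of $f$ gives
\[
\langle\nabla f(\hx_t),z-x_t\rangle\le f(z)-f(x_t)+\phi(x_t-\hx_t).
\]
The vector $x_t-\hx_t$ is a convex combination of single-block vectors of norm $\sigma=\sum_{u\in W_t}\|B_{t,u}\Delta_u\|$, namely the rescaled nonzero $B_{t,u}\Delta_u$. As $\phi$ is convex, \eqref{block} gives $\phi(x_t-\hx_t)\le L_{\max}\sigma^2/2$. Since $\E\sigma^2\le b_t^2$, we obtain \eqref{convexity}.
\end{proof}

\begin{lemma}\label{lem:step}
Put $\varepsilon_t=2ca_tr_t-(1-q)a_t^2$ and $\delta_t=\gamma b_t^2/k$. For every reference point $z$ at time $t$,
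\begin{align}
\E\|x_{t+1}-z\|^2-\E\|x_t-z\|^2+G_{t+1}-G_t+\frac{G_t-\E G(z)}k&\le\varepsilon_t+\delta_t,\label{step}\\
G_{t+1}-G_t&\le\varepsilon_t-a_t^2.\label{descent}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
\Psi(y)=\|y-z\|^2-\|x_t-z\|^2+\|y-x_t\|^2+2\eta\bigl(\langle v_t,y-x_t\rangle+g(y)-g(x_t)\bigr).
\]
The objective in \eqref{prox} is $2$-strongly convex, so its value at $z$ exceeds its minimum by at least $\|\overline{x}_{t+1}-z\|^2$. This says that $\Psi(\overline{x}_{t+1})\le\Psi(z)$. Moreover, $\Psi$ is a sum of $k$ block terms, each vanishing at $x_t$. Averaging over $j_t$ therefore gives $\E\Psi(x_{t+1})=\frac1k\E\Psi(\overline{x}_{t+1})\le\frac1k\E\Psi(z)$.

By smoothness, and because $\Delta_t$ is supported on block $j_t$,
\[
\langle v_t,\Delta_t\rangle\ge f(x_{t+1})-f(x_t)-\tfrac12L_{nor}\|\Delta_t\|^2-\|(v_t-\nabla f(x_t))_{\mathcal{G}_{j_t}}\|\,\|\Delta_t\|.
\]
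The index $j_t$ is independent of $v_t-\nabla f(x_t)$. By \eqref{variance} and Cauchy--Schwarz, the last product has expectation at most $L_{nor}r_ta_t/\sqrt k$. Hence
\[
\E\|x_{t+1}-z\|^2-\E\|x_t-z\|^2+G_{t+1}-G_t\le\varepsilon_t+\frac{2\eta}k\,\E\bigl(\langle v_t,z-x_t\rangle+g(z)-g(x_t)\bigr).
\]
Inserting \eqref{convexity} gives \eqref{step}. Taking $z=x_t$ instead gives \eqref{descent}.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that $q+\gamma\tau^2/k+2cM\le1$, and put $D_t=\E\|x_t-\PS(x_0)\|^2$. Then
\[
G_m\le G_0\qquad\text{and}\qquad D_m+\Bigl(1+\frac mk\Bigr)G_m\le D_0+G_0 .
\]
\end{lemma}

\begin{proof}
Unmarked sums run over $0\le t\le M$. We have $2\sum a_tr_t\le\sum_{u<t}(a_u^2+a_t^2)=M\sum a_t^2$, so $\sum\varepsilon_t\le0$. Summing \eqref{descent} gives $G_m\le G_0$.

For an integer $1\le\ell\le m$, to be chosen below, put
\[
w_t=\frac{\min\{t+1,\ell\}}k,\qquad A=\sum(1+2w_t)a_t^2,\qquad H_t=\sum_{u<t}\frac1{1+2w_u},\qquad Q=\sum_{t=1}^M\Bigl(1+\frac{w_t}2\Bigr)H_t .
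\]
Take \eqref{step} with $z=\PS(x_0)$, add $w_t$ times \eqref{descent}, and sum over $t$. On the left, $\sum w_t(G_{t+1}-G_t)=\frac1k\sum_{t<\ell}(G_m-G_t)$. On the right, $\sum b_t^2\le\tau^2\sum a_t^2$, so the total is at most
\[
2c\sum(1+w_t)a_tr_t-\sum\Bigl(1-q-\frac{\gamma\tau^2}k+(2-q)w_t\Bigr)a_t^2 .
\]
The hypothesis gives $1-q-\gamma\tau^2/k\ge2cM$ and $2-q\ge4cM$, so the second sum is at least $2cMA$. For the first, use $(1+w)^2\le(1+2w)(1+w/2)$ and apply Cauchy--Schwarz over the pairs $u<t$:
\[
\Bigl(\sum_{u<t}(1+w_t)a_ta_u\Bigr)^2\le Q\sum_{u<t}(1+2w_t)a_t^2\,(1+2w_u)a_u^2\le\frac{QA^2}2 .
\]
Altogether,
\begin{equation}\label{master}
D_m+\Bigl(1+\frac mk\Bigr)G_m-D_0-G_0\le\frac1k\sum_{t=\ell}^M(G_m-G_t)-2cA\bigl(M-\sqrt{Q/2}\bigr).
\end{equation}
It remains to choose $\ell$ so that the right side is at most zero. Let $\lambda=\ln(1+2M/k)$. Comparison with an integral gives $H_t\le k\lambda/2$ for $t\le\min\{\ell,M\}$.

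\medskip\noindent\emph{Case 1: $\lambda\le12$.} This includes all $m\le80000\,k$. Take $\ell=m$, so that the sum in \eqref{master} is empty. Since also $H_t\le t/(1+2/k)$,
\begin{equation}\label{Qbound}
Q=\sum_{t=1}^M\Bigl(1+\frac1k+\frac{t-1}{2k}\Bigr)H_t\le\sum_{t=1}^M\Bigl(t+\frac\lambda4(t-1)\Bigr).
\end{equation}
This is at most $\sum_{t=1}^M(4t-3)\le2M^2$, as required.

\medskip\noindent\emph{Case 2: $\lambda>12$.} Now $k\lambda^3/M=2\lambda^3/(e^\lambda-1)\le1/8$. Take $\ell=\lceil M/\lambda\rceil$. Then
\[
H_m\le\frac{k\lambda}2+\frac{kM}{2\ell}\le k\lambda,\qquad
Q\le M\Bigl(k+\frac\ell2\Bigr)\lambda\le M^2,\qquad
r_m^2\le H_mA\le k\lambda A .
\]
Let the (deterministic) index $p$ minimize $G_t$ over $\ell\le t\le m$, and put $y_t=G_t-G_p\ge0$ in that range. The right side of \eqref{master} is at most $My_m/k-(2-\sqrt2)cMA$, so it suffices to show $y_m\le ckA/2$.

The sequence $1/(1+2w_u)$ is nonincreasing. For $t\ge\ell$, its mean over a nonempty $W_t$ is thus at most its mean over $0\le u<t$, which is at most $H_\ell/\ell\le k\lambda^2/(2M)$. By Cauchy--Schwarz, $b_t^2\le\frac{\tau k\lambda^2}{2M}\sum_{u\in W_t}(1+2w_u)a_u^2$. Since $\gamma\tau^2\le k$ and $2cM\le1$,
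\[
\sum_{t=p}^M\delta_t\le\frac{k\lambda^2A}{2M},\qquad\quad
\sum_{t=p}^M\varepsilon_t\le2c\sum a_tr_t\le cr_m^2\le\frac{k\lambda A}{2M}.
\]
Summing \eqref{step} with $z=x_p$ over $p\le t\le M$ now gives $\frac1k\sum_{t=p}^my_t\le k\lambda^2A/M$. Also, \eqref{descent} gives $y_{t+1}-y_t\le2ca_tr_t-a_t^2\le c^2r_t^2\le c^2k\lambda A$. As $y_p=0$,
\[
y_m^2=\sum_{t=p}^M(y_{t+1}-y_t)(y_{t+1}+y_t)\le2c^2k\lambda A\sum_{t=p}^my_t\le\frac{2k\lambda^3}M(ckA)^2\le\frac{(ckA)^2}4 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\gamma>0$ satisfies
\begin{equation}\label{condition}
\gamma\Bigl(\Lambda_{nor}+\frac{\tau^2}k+\frac{2\Lambda_{nor}(m-1)}{\sqrt k}\Bigr)\le1 .
\end{equation}
Then, for all $s\ge0$,
\begin{equation}\label{sublinear}
\E F(x^s)-F^*\le\frac{kL_{\max}\|x^0-\PS(x^0)\|^2+2\gamma k\,(F(x^0)-F^*)}{2\gamma k+2m\gamma s}.
\end{equation}
If the optimal strong convexity condition \eqref{osc} holds as well, then
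\begin{equation}\label{linear}
\E F(x^s)-F^*\le\frac{L_{\max}}{2\gamma}\Bigl(1+\frac{m\gamma\mu}{k(\mu\gamma+L_{\max})}\Bigr)^{-s}
\Bigl(\|x^0-\PS(x^0)\|^2+\frac{2\gamma}{L_{\max}}(F(x^0)-F^*)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{condition} is the hypothesis of Lemma~\ref{lem:epoch}. Put $\Phi_s=\E\|x^s-\PS(x^s)\|^2+\E G(x^s)$. Since $\|x^{s+1}-\PS(x^{s+1})\|\le\|x^{s+1}-\PS(x^s)\|$, the lemma shows that $\E G(x^s)$ is nonincreasing and that
\[
\Phi_{s+1}+\frac mk\,\E G(x^{s+1})\le\Phi_s .
\]
Summing over the epochs gives $(1+ms/k)\,\E G(x^s)\le\Phi_0$, which is \eqref{sublinear}. Under \eqref{osc} we have $\E G(x^{s+1})\ge\frac{\eta\mu}{1+\eta\mu}\Phi_{s+1}$, so $\bigl(1+\frac{m\eta\mu}{k(1+\eta\mu)}\bigr)\Phi_{s+1}\le\Phi_s$. Iterating this and using $\E G(x^s)\le\Phi_s$ gives \eqref{linear}.
\end{proof}

\begin{remark}[The original statement]
For some $\rho>1$, the theorem of \citet{gu2016} assumes
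\begin{equation}\label{original}
1-\Lambda_{nor}\gamma-\frac{\gamma\tau\theta'}k-\frac{2(\Lambda_{res}\theta_1+\Lambda_{nor}\theta_2)\gamma}{\sqrt k}\ge0,
\end{equation}
up to the misprint discussed next. Here $\theta'=\sum_{i=1}^\tau\rho^i$, $\theta_1=\sum_{i=1}^\tau\rho^{i/2}$ and $\theta_2=\sum_{i=1}^{m-1}\rho^{i/2}$. Since $\theta'\ge\tau$, $\theta_1\ge0$ and $\theta_2\ge m-1$, condition \eqref{original} implies \eqref{condition} for every $\rho>1$. Their linear bound is \eqref{linear}. Their sublinear bound is \eqref{sublinear} with $nL_{\max}$ in place of $kL_{\max}$, and follows because $k\le n$.
\end{remark}

\begin{remark}[A misprint]
The printed version of \eqref{original} has $n$ in both denominators, although the estimates from which it is derived have $k$. The versions agree when blocks are single coordinates. In general the version with $n$ is false. Take $k=l=1$, $f=\frac12\|x\|^2$ and $g=0$, so that all Lipschitz constants equal $1$. Let $\gamma=1/2$, $m=6$, $\tau=5$ and $\rho=2$. The printed condition holds for all large $n$. Yet the admissible reads $\hx_t=x_0$ give $x^{s+1}=-2x^s$, which diverges for $x^0\ne0$.
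\end{remark}

\begin{remark}[The range of the original lemmas]
The ratio and monotonicity lemmas of \citet{gu2016} require $\sqrt k(1-\rho^{-1})>4$. Case 2 is needed only for parameters that their theorem allows but those lemmas exclude. Indeed, under \eqref{original}, inequality \eqref{master} holds with $\theta_2-\sqrt{Q/2}$ in place of $M-\sqrt{Q/2}$. The extra requirement gives $\rho^{1/2}\ge1+2/\sqrt k$, and hence $\theta_2\ge M(1+M/\sqrt k)$. With $\ell=m$, the bounds \eqref{Qbound} and $\lambda\le2M/k$ then give $Q\le M^2(1+M/(4k))\le\theta_2^2$ for every $m$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both convergence rates of AsySBCDVR follow from one proximal inequality, summed over an epoch with suitable weights. The proof needs no comparison between consecutive steps and no monotonicity within an epoch. Its steplength condition \eqref{condition} is polynomial in the delay and the epoch length, and applies to any number of blocks and any mini-batch size.

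\end{document}
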